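# Sharp error limits for tracking a minimizer in multi-agent networks with data injection attack

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurately $N$ networked agents can follow a common, arbitrarily moving minimizer when an omniscient attacker controls the data of a fixed set of $k=\alpha N<N/2$ of them. The local solvers of the unattacked agents have uncorrelated errors with the same known mean square $\sigma^2$. We give a polynomial-time fusion rule whose long-run mean squared error is almost surely at most $\sigma^2R$, where $R=(1+\sqrt\alpha)^2/(N-k)$ for $\alpha\le 1/4$ and $R=1/N+1/(N-2k)$ for $\alpha>1/4$. By relaying their iterates, the agents can run the rule with finite delay on any random network that is connected on average. For Gaussian errors we prove a converse that also covers centralized, noncausal estimators. It equals $\sigma^2R$ when $k\le N/4$ or $4k$ divides $N^2$, and is always within a factor $1-(N-k)^{-1/2}$ of it. The same bounds give the leading constant for Gaussian mean estimation with adversarial outliers in dimension $d\gg N^2\log d$.**

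***Index Terms*—resilience, multi-agent systems, data injection, minimax error, robust mean estimation**

## I. Introduction

In a data injection attack, the adversary corrupts the data of some agents, but every agent still follows the protocol. Yu, Chen and Kar [1] showed that this weaker threat can be defeated on networks that are only connected on average. Their agents solve copies of one optimization problem and run a consensus on the coordinate-wise median of the local solutions. Related methods exist for dynamic medians, state estimation and heterogeneous costs [2]–[5].

The guarantee in [1] concerns local solvers whose errors vanish. With streaming data and a moving minimizer the errors persist, and the purpose of cooperation is to reduce them. Averaging $N$ unattacked solvers reduces the mean squared error from $\sigma^2$ to $\sigma^2/N$. An attack on a constant fraction of the agents keeps the error of the median at order $\sigma^2$, however large the network is. We ask for the smallest error that any method can guarantee.

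There are two natural guesses. One is $\sigma^2/(N-k)$, the error obtained by discarding the $k$ attacked agents. The other is $\sigma^2/(N-2k)$, because in noiseless problems each attacked agent cancels one unattacked agent [6], [7]. In general both are too optimistic. With $\alpha=k/N$, define

$$R=\begin{cases}\dfrac{(1+\sqrt\alpha)^2}{N-k}, & \alpha\le \tfrac14,\\[2mm] \dfrac1N+\dfrac1{N-2k}, & \tfrac14<\alpha<\tfrac12.\end{cases}\tag{1}$$

Our contributions are the following.

1. For local errors that are uncorrelated and have equal mean square, we construct an explicit weighted average with long-run error at most $\sigma^2R$ against every attack on a fixed set of $k$ agents (Theorem 1).
2. For Gaussian errors, we show that $R$ is exactly optimal if $k\le N/4$ or $4k\mid N^2$. In the remaining cases it is optimal up to a rounding factor that tends to one as $N\to\infty$, uniformly in $k$ (Theorem 2).
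3. We transfer both bounds to robust estimation of a Gaussian mean in high dimension (Corollary 1).

The formula reflects a change in the worst attack. Up to $\alpha=1/4$, all attacked agents look normal and amplify the average error of the others. The relative cost is about $2\sqrt\alpha$ for small $\alpha$, so attacking one agent in a hundred raises the optimal error by 22%. Above $1/4$, in large networks, some attacked agents do more harm by openly contradicting unattacked ones.

The closest work on secure estimation is by Mishra et al. [8]. They obtain optimal guarantees by searching over subsets of sensors, against an attacker with restricted knowledge of the noise at the unattacked sensors. Kane et al. [9] study online mean estimation against an unrestricted attacker and obtain rates up to constant or logarithmic factors. Order-optimal or nearly order-optimal bounds are also known for offline robust mean estimation [10], [11] and for Byzantine gradient aggregation [12]. Kosut and Tong [13] bound the rate-distortion region of a related Gaussian problem. We are not aware of an earlier determination of the constant (1).

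Several ingredients have precedents. Pairwise tests go back to fault diagnosis [14], and the graph decomposition we use is the bottleneck decomposition of Wu and Zhang [15]. Our converse combines the usual attack by two indistinguishable groups with outliers that are correlated with the clean samples, a device studied for mean testing in [16]. The main new step is the choice of weights and its sharp analysis on arbitrary graphs.

Section II sets up the problem, and Section III gives the algorithm and the theorems. Sections IV and V contain the proofs. Section VI evaluates the bounds.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $h=N-k$, and $\|\cdot\|$ is the Euclidean norm. The undirected communication graph at time $t$ has Laplacian $L_t$. A set of vertices of a graph is *independent* if it contains no edge. The set of vertices adjacent to some vertex of $U$ is $\partial U$. A bar with a set as subscript, as in $\bar X_U$, denotes the average over that set.

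## II. Problem statement

At each time $t\ge1$, the local solver of agent $n$ produces an iterate $\mathbf w_n^t\in\mathbb R^d$. The agents want to estimate a common target $\boldsymbol\theta^t$, such as the minimizer of their current objective. The sequence $\{\boldsymbol\theta^t\}$ is arbitrary. An estimate $\{\mathbf x^t\}$ is scored by

$$\mathcal E_T=\frac1T\sum_{t=1}^T\|\mathbf x^t-\boldsymbol\theta^t\|^2 .$$

**Assumption 1.** *A fixed, unknown set of at most $k$ agents is attacked, where $1\le k<N/2$ is known. The iterates of these agents are arbitrary. All agents follow the communication protocol.*

**Remark 1.** *The attacker may know the algorithm, the target and all local errors, including future ones.*

**Assumption 2.** *There is a known $\sigma>0$ such that the errors $\boldsymbol\xi_n^t=\mathbf w_n^t-\boldsymbol\theta^t$ of any unattacked agents $n,m$ satisfy, almost surely (a.s.),*

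$$\sum_{t=1}^T\langle\boldsymbol\xi_n^t,\boldsymbol\xi_m^t\rangle=\sigma^2T\,\mathbb 1_{\{n=m\}}+o(T/\log T).$$

**Remark 2.** *This holds for independent centered errors with mean square $\sigma^2$ and bounded fourth moments, as when every agent applies the same unbiased solver to a fresh batch. It also holds for stable constant-step SGD on a common quadratic with fixed Hessian and additive i.i.d. Gaussian gradient noise. In that case $\boldsymbol\theta^t$ is the noise-free trajectory.*

**Assumption 3.** *The Laplacians $L_t$ are i.i.d., and $\lambda_2(\mathbb E L_t)>0$.*

**Remark 3.** *This is the network model of [1]. We let agents relay labeled iterates over active links, with no bandwidth limit. Since the target is arbitrary, distant data can help only after a delay, so an agent may output $\mathbf x^t$ after time $t$.*

## III. Algorithm and Main result

Each agent forwards every iterate it learns to its neighbors. Once it holds all iterates up to time $t$, it performs three steps.

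*Step 1: conflict graph.* Let $2^p\le t<2^{p+1}$ and $\eta_p=2^p/(p+1)$. The graph $\Gamma_t$ on $[N]$ joins $n\neq m$ if, for some $t'\in[2^p,t]$,

$$\Big|\sum_{t''=2^p}^{t'}\big(\|\mathbf w_n^{t''}-\mathbf w_m^{t''}\|^2-2\sigma^2\big)\Big|>\eta_p.\tag{2}$$

*Step 2: decomposition.* For $i=1,2,\dots$, choose in the remaining graph a nonempty independent set $I_i$ that minimizes $r_i=|\partial I_i|/|I_i|$. If $r_i<1$, put $K_i=\partial I_i$ and delete the *block* $I_i\cup K_i$. Stop when the minimum is at least one or no vertex remains. Let $J$ be the set of remaining vertices, and let $I$ be the union of the deleted sets $I_i$. If $I=\emptyset$, output the plain average and skip Step 3.

*Step 3: weights.* For $q\in(0,1]$, put

$$\kappa=\frac{2-q}{2+q},\qquad \omega_n=\frac{1-r_i}{1+\kappa r_i}\ \ (n\in I_i),\qquad \omega_n=0\ \ (n\notin I),\tag{3}$$

$$\Psi(q)=q\Big(|I|+\frac{|J|}2\Big)-\sum_{n}\omega_n .$$

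Let $q_0=\min\{1,4\alpha\}$. Take $q=q_0$ if $\Psi(q_0)\le0$, and otherwise take the root of $\Psi$ in $(0,q_0)$. Output

$$\mathbf x^t=\sum_n\pi_n\mathbf w_n^t,\qquad \pi_n=\omega_n\Big/\sum_m\omega_m.\tag{4}$$

**Remark 4.** *The steps take polynomial time. Minimizing $|\partial U|/|U|$ over all nonempty $U$ reduces to minimum cuts. If the minimum is below one, then $U\setminus\partial U$ is nonempty and independent, and its ratio is no larger. The function $\Psi(q)/q$ is strictly increasing and is negative near zero, so its root is unique and can be found to any accuracy by bisection.*

**Theorem 1.** *Under Assumptions 1–3, every agent obtains the estimate (4) after a delay whose mean is bounded uniformly in $t$, and*

$$\mathbb P\Big(\limsup_{T\to\infty}\mathcal E_T\le\sigma^2R\Big)=1 .$$

For the converse, define

$$R_j=\frac{\big(\sqrt{N-j}+\sqrt{k-j}\big)^2}{(N-k)(N-2j)},\qquad R_*=\max_{j\in\{0,\dots,k\}}R_j.\tag{5}$$

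**Theorem 2.** *Let the errors of the unattacked agents be independent copies of a centered Gaussian process with $\mathbb E\|\boldsymbol\xi^t\|^2=\sigma^2$, and let Assumption 2 hold. For every $\epsilon>0$ there is a finite list of scenarios, each with $k$ attacked agents and a target independent of the errors, such that every estimator, even a centralized, randomized and noncausal one, satisfies the following.*

*(a) For each $T$, some scenario has $\mathbb E\,\mathcal E_T\ge\sigma^2(R_*-\epsilon)$.*

*(b) In some scenario, $\limsup_T\mathcal E_T\ge\sigma^2(R_*-\epsilon)$ with positive probability.*

*Moreover, $R_*=R$ if $k\le N/4$ or $4k\mid N^2$. In all cases,*

$$0\le1-\frac{R_*}{R}\le\min\Big\{\frac1{\sqrt h},\ \frac1{h^2(1-2\alpha)^3}\Big\}.\tag{6}$$

**Remark 5.** *The attacks in Theorem 2 are linear. They use only the current target, the current unattacked iterates and private noise.*

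**Corollary 1.** *Draw $N$ samples from $\mathcal N(\boldsymbol\mu,I_d)$. An attacker who sees them and knows $\boldsymbol\mu$ replaces at most $k$ of them, where $1\le k<N/2$. If $d\to\infty$ and $N^2\log d=o(d)$, then*

$$R_*\,d\le\inf_{\hat{\boldsymbol\mu}}\sup_{\boldsymbol\mu,\ \mathrm{attack}}\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le(1+o(1))\,R\,d .$$

*The upper bound is attained in polynomial time. In particular, the minimax risk is $(1+o(1))Rd$ if also $k\le N/4$ or $N\to\infty$.*

## IV. Proof of Theorem 1

Most of the proof is deterministic. In Lemmas 1–5, $\Gamma$ is any graph on $[N]$, $S$ is any independent set of size $h$, and the blocks and weights are those given by Steps 2 and 3 for $\Gamma$. The set $S$ will consist of unattacked agents.

**Lemma 1.** *The ratios $r_i$ are nondecreasing, and every neighbor in $\Gamma$ of a vertex of $I_i$ lies in $K_1\cup\dots\cup K_i$. Moreover, $S\cap I\neq\emptyset$ and*

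$$|S\cap K_i|\le r_i|I_i\setminus S|,\qquad |S\cap J|\le|J|/2.\tag{7}$$

*Proof.* Each $I_i$ is deleted together with all its remaining neighbors, which gives the claim about neighbors. At stage $i$, the set $I_i\cup I_{i+1}$ is independent and has neighborhood $K_i\cup K_{i+1}$. Its ratio is at least $r_i$, so $r_{i+1}\ge r_i$.

At the same stage, $S\cap I_i$ has at least $r_i|S\cap I_i|$ neighbors, all in $K_i\setminus S$. Subtracting from $|K_i|=r_i|I_i|$ gives the first bound in (7). By the stopping rule, $S\cap J$ has at least $|S\cap J|$ neighbors in $J\setminus S$, which gives the second. If $S\cap I$ were empty, (7) would give $|S|\le N/2$, a contradiction. □

For $v\in\mathbb R^N$, define

$$V(v)=\max_Q\sum_{n\in Q}(v_n-\bar v_Q)^2,$$

where $Q$ ranges over the nonempty independent sets of $\Gamma$. The tests (2) will bound $V$ from above. We first bound it from below by a sum over vertices.

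Put $c=1-q$ and $\omega_*=q/(2(2-q))\le q/2$. Consider a block with ratio $r$, and let $\omega$ be the weight of the vertices of its set $I_i$. Call the block *heavy* if $\omega\ge\omega_*$, and then set $\lambda=1$. Otherwise call it *light*, and set

$$\lambda=\frac{3(1+c)\omega}{2(q+2c\omega)}\in(0,1),\qquad a=c+\frac{q-2\omega}{r}>c .$$

Thus $\lambda$ is a nondecreasing function of $\omega$. For each block define

$$e_1=q+c\omega,\qquad e_2=\lambda e_1-(1-\lambda)c\omega,\qquad e_3=(1-\lambda)\Big(1-\frac ca\Big),$$

with $e_3=0$ for heavy blocks. In sums over vertices, these quantities refer to the block containing the vertex. Let $K=\bigcup_iK_i$.

**Lemma 2.** *If $\sum_n\omega_nu_n=0$, then*

$$V(u)\ge\sum_{I\cap S}e_1u_n^2+\sum_{I\setminus S}e_2u_n^2+\sum_{K\cap S}e_3u_n^2+q\sum_{J\cap S}u_n^2 .$$

*Proof.* For $\tau\in(0,1)$, form $Q$ from $S$ by adding $I_i$ and removing $K_i$ for every block with $\lambda_i\ge\tau$. By Lemma 1, $\lambda_i$ is nonincreasing in $i$, so all neighbors of the added vertices have been removed. Hence $Q$ is independent, and it is nonempty because it contains $S\cap I$.

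The hypothesis gives

$$\sum_Qu_n=\sum_{I\cap Q}(1-\omega_n)u_n-\sum_{I\setminus Q}\omega_nu_n+\sum_{Q\setminus I}u_n .$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_Qu_n\Big)^2\le A\Big[\sum_{I\cap Q}(1-\omega_n)u_n^2+\sum_{I\setminus Q}\omega_nu_n^2+\sum_{K\cap Q}\frac{u_n^2}{a}+\sum_{J\cap Q}u_n^2\Big],$$

where $A=\sum_{I\cap Q}(1-\omega_n)+\sum_{I\setminus Q}\omega_n+\sum_{K\cap Q}a+|J\cap Q|$.

A block with $\lambda_i<\tau$ is light and has $I_i\setminus Q=I_i\setminus S$. For such a block, (7) gives $\sum_{K_i\cap Q}(a-c)\le(q-2\omega)|I_i\setminus Q|$. Therefore

$$A-c|Q|\le\sum_I(q-\omega_n)+\frac{q|J|}2=\Psi(q)\le0 .$$

Since $V(u)\ge\sum_Qu_n^2-(\sum_Qu_n)^2/|Q|$, we obtain

$$V(u)\ge\sum_{I\cap Q}e_1u_n^2-c\sum_{I\setminus Q}\omega_nu_n^2+\sum_{K\cap Q}\Big(1-\frac ca\Big)u_n^2+q\sum_{J\cap Q}u_n^2 .$$

Integrating over $\tau\in(0,1)$ proves the lemma. □

Next we prove two scalar inequalities. They correspond to the two extreme explanations of a block, in which either $K_i$ or $I_i$ is attacked. The weights (3) are chosen so that both hold. Put $\rho=2+q$ and $\ell_\pm=3q^2\pm12$, and define

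$$\begin{aligned}m_1&=\min_u\{2(\rho-u)^2+e_1u^2+2(3+c)\omega u\}-4c(q-\omega),\\ m_2&=\min_u\{e_2u^2+2(3+c)\omega u\}-4c(q-\omega),\\ m_3&=\min_u\{2(\rho-u)^2+e_3u^2\}=\frac{2\rho^2e_3}{2+e_3}\le 6 .\end{aligned}$$

**Lemma 3.** *Every block satisfies $m_1\ge\ell_++r\ell_-$ and $m_2+rm_3\ge\ell_-+r\ell_+$.*

*Proof.* Inverting (3) gives

$$r=\frac{1-\omega}{1+\kappa\omega},\qquad 1-r=\frac{4\omega}{\rho+(1+c)\omega}.$$

Since $2+e_1=\rho+c\omega$, minimizing the quadratic yields

$$m_1-6q^2=4(\rho+c\omega)-\frac{(2\rho-(3+c)\omega)^2}{\rho+c\omega}=(12-3q^2)\frac{\omega(4-\omega)}{\rho+c\omega}.$$

The last fraction is at least $1-r$, because

$$(4-\omega)(\rho+(1+c)\omega)-4(\rho+c\omega)=(1+c)\omega(1-\omega)\ge0 .$$

This proves the first inequality. The second is equivalent to

$$(12+3q^2)(1-r)+rm_3-2q\rho+4c\omega-\frac{(3+c)^2\omega^2}{e_2}\ge0.\tag{8}$$

We verify it in terms of $\kappa\in[1/3,1)$, using

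$$1+\kappa=\frac4\rho,\quad 1-\kappa=\frac{2q}\rho,\quad 3\kappa-1=\frac{4c}\rho,\quad 3(1+\kappa^2)=\frac{2(12+3q^2)}{\rho^2},\quad \omega_*=\frac{1-\kappa}{4\kappa}.$$

*Case 1: heavy blocks.* Here $m_3=0$ and $e_2=q+c\omega$. The left side of (8) is concave in $\omega$ and vanishes at $\omega=1$. At $\omega=\omega_*$ it equals $2\rho\omega_*$ times

$$\frac{12(1+\kappa^2)}{5-\kappa}-\frac{8\kappa}{1+\kappa}+\frac{2\kappa(6\kappa-5)}{11\kappa-1}=\frac{2(24+50z+57z^2+213z^3+20z^4)}{27(5-\kappa)(1+\kappa)(11\kappa-1)},$$

where $z=3\kappa-1\ge0$. This is positive, so (8) holds on $[\omega_*,1]$.

*Case 2: light blocks.* Here $e_2=(3+c)\omega/2$, so (8) reads

$$rm_3\ge\Lambda:=2\rho(q+\omega)-(12+3q^2)(1-r).$$

Put $s=\omega/(2(1-\kappa))<3/8$ and $G=(1+\kappa\omega)(1-2\omega/q)>0$. Then

$$\frac\omega q=(1+\kappa)s,\qquad 1-\lambda=\frac{1-2s}{1+2(3\kappa-1)s}.$$

Substitution gives

$$\frac{\Lambda}{2\rho q}=\frac P{1+\kappa\omega},\qquad \frac{2\rho q}{rm_3}=\frac{2q}\rho\Big[\frac1{2r}+\frac1{1-\lambda}\Big(\frac1r+\frac c{q-2\omega}\Big)\Big]=\frac{(1+\kappa\omega)Y}{1-2s},$$

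where, with $Z=3+\kappa+(1+\kappa)\omega$,

$$P=1-(2+5\kappa^2+3\kappa^3)s+\kappa(1+\kappa)\omega s,\qquad Y=1+\frac{3\kappa(1-\kappa)s}{1-\omega}+\frac{\kappa(3\kappa-1)Zs}{G}.$$

It remains to show $PY\le1-2s$. We have two further expressions for $P$:

$$P=1-\omega-\kappa(1+\kappa)(2+3\kappa-\omega)s=G-3\kappa(1+\kappa)(\kappa-\omega)s .$$

Multiply the three terms of $Y$ by the three expressions for $P$, in order. The result is

$$\frac{1-2s-PY}{3\kappa^2(1+\kappa)s^2}=\frac{(1-\kappa)(3\kappa+\omega)}{1-\omega}+\frac{(3\kappa-1)(\kappa-\omega)Z}{G}.\tag{9}$$

If $\omega\le\kappa$, both terms are nonnegative. Otherwise $1/3\le\kappa<\omega<1/2$, and the first term exceeds $4\kappa$. In that case $(\omega-\kappa)Z<\frac16\cdot\frac{17}4<1$. Also, $\omega<\omega_*$ gives $G\ge1-2\omega/q>(3\kappa-1)/(4\kappa)$. The second term is therefore at least $-4\kappa$, and (9) is positive. □

Summing over the blocks now gives the key bound.

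**Lemma 4.** *If $\sum_Sv_n^2\le1$ and $V(v)\le1$, then $(\pi^\top v)^2\le R$.*

*Proof.* We first show that every $v\in\mathbb R^N$ satisfies

$$2\sum_Sv_n^2+V(v)\ge(\pi^\top v)^2\,\frac{12(N-2k)+3q^2N+4c\Psi(q)}{(2+q)^2}.\tag{10}$$

By homogeneity we may assume $\pi^\top v=\rho$. Put $u_n=\rho-v_n$, so that $\sum_n\omega_nu_n=0$ and $V(u)=V(v)$. Apply Lemma 2 to

$$2\sum_S(\rho-u_n)^2+V(u)+2(3+c)\sum_I\omega_nu_n-4c\Psi(q),$$

write $\Psi(q)=\sum_I(q-\omega_n)+q|J|/2$, and minimize over each $u_n$ separately.

For a block, let $n_1=|I_i\cap S|$, $n_2=|I_i\setminus S|$ and $n_3=|K_i\cap S|$. The block contributes at least $n_1m_1+n_2m_2+n_3m_3$. Subtract $\ell_+$ for each of its vertices in $S$ and $\ell_-$ for each of its other vertices. What remains is

$$n_1(m_1-\ell_+-r\ell_-)+n_2(m_2+rm_3-\ell_--r\ell_+)+(rn_2-n_3)(24-m_3),$$

which is nonnegative by Lemma 3 and (7).

The set $J$ contributes at least $2\rho q|J\cap S|-2cq|J|$. The same subtraction leaves $(|J|/2-|J\cap S|)(24-2\rho q)\ge0$. The total is thus at least $h\ell_++k\ell_-=12(N-2k)+3q^2N$, which proves (10).

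*Case 1: $\alpha>1/4$.* Since $\Psi(1)\ge0$, Step 3 gives $\Psi(q)=0$. By the Cauchy–Schwarz inequality,

$$(2+q)^2\le\big(4(N-2k)+q^2N\big)\Big(\frac1{N-2k}+\frac1N\Big).$$

Under the hypotheses of the lemma, (10) then gives $3\ge3(\pi^\top v)^2/R$.

*Case 2: $\alpha\le1/4$.* We claim that the fraction in (10) is at least $2h/(1+2\alpha)$. If $q=4\alpha$, use $\Psi(q)\ge-cN$. The fraction is then at least

$$N\,\frac{12(1-2\alpha)+48\alpha^2-4(1-4\alpha)^2}{4(1+2\alpha)^2}=\frac{2h}{1+2\alpha}.$$

If $q<4\alpha$, then $\Psi(q)=0$. The function $(12(1-2\alpha)+3q^2)/(2+q)^2$ is decreasing for $q\le2(1-2\alpha)$, and hence on $(0,4\alpha]$. So the claim holds in this case too.

Now take $v$ as in the lemma, with $\pi^\top v\ge0$ without loss of generality. Apply (10) to $v+y\mathbf 1/\sqrt h$, where $y=1/(2\sqrt\alpha)-1\ge0$. This gives

$$\frac{2(\sqrt h\,\pi^\top v+y)^2}{1+2\alpha}\le2(1+y)^2+1=\frac{1+2\alpha}{2\alpha}.$$

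Hence $\sqrt h\,\pi^\top v\le1+\sqrt\alpha$. □

We pass from scalars to vectors by projection.

**Lemma 5.** *Let $\mathbf z_1,\dots,\mathbf z_N$ be vectors in a Euclidean space, and let $s_0>0$ and $\eta\ge0$. Suppose that*

- *$|\langle\mathbf z_n,\mathbf z_m\rangle-s_0\mathbb 1_{\{n=m\}}|\le\eta$ for all $n,m\in S$, and*
- *$\big|\|\mathbf z_n-\mathbf z_m\|^2-2s_0\big|\le2\eta$ for all nonadjacent $n\ne m$.*

*Then $\|\sum_n\pi_n\mathbf z_n\|^2\le R\,(s_0+N\eta)$.*

*Proof.* For a unit vector $\mathbf e$, put $v_n=\langle\mathbf z_n,\mathbf e\rangle/\sqrt{s_0+N\eta}$. The Gram matrix of $\{\mathbf z_n\}_{n\in S}$ has spectral norm at most $s_0+N\eta$, so $\sum_Sv_n^2\le1$.

Let $b$ be a unit vector with zero sum, supported on an independent set. Then

$$\Big\|\sum_nb_n\mathbf z_n\Big\|^2=-\frac12\sum_{n\ne m}b_nb_m\|\mathbf z_n-\mathbf z_m\|^2\le s_0+N\eta .$$

Thus $(b^\top v)^2\le1$ for every such $b$, which means $V(v)\le1$. Apply Lemma 4 and maximize over $\mathbf e$. □

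*Proof of Theorem 1.* By Assumption 3, the links that are active with positive probability form a connected graph. An iterate crosses each link of a fixed path after a geometric waiting time. This proves the claim about the delay.

Fix a set $S$ of $h$ unattacked agents and a sample path on which Assumption 2 holds. On every subinterval of the epoch $[2^p,2^{p+1})$, the sums of $\langle\boldsymbol\xi_n^t,\boldsymbol\xi_m^t\rangle-\sigma^2\mathbb 1_{\{n=m\}}$ for $n,m\in S$ are $o(\eta_p)$, uniformly. So for large $p$, the set $S$ is independent in $\Gamma_t$ throughout the epoch.

Within an epoch $\Gamma_t$ only gains edges. The part of the epoch up to time $T$ therefore splits into at most $N^2$ intervals on which the graph and the weights are constant. On such an interval $\mathcal T$, let $\mathbf z_n$ stack the vectors $\mathbf w_n^t-\boldsymbol\theta^t$ for $t\in\mathcal T$. For a nonadjacent pair, all partial sums in (2) up to the end of $\mathcal T$ are at most $\eta_p$ in absolute value. Lemma 5 thus applies with $s_0=\sigma^2|\mathcal T|$ and $\eta=\eta_p$:

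$$\sum_{t\in\mathcal T}\|\mathbf x^t-\boldsymbol\theta^t\|^2\le R\big(\sigma^2|\mathcal T|+N\eta_p\big).$$

The finitely many early epochs contribute a finite amount. Summing over the other intervals gives

$$T\mathcal E_T\le R\sigma^2T+RN^3\sum_{2^p\le T}\eta_p+O(1)=R\sigma^2T+o(T).\qquad\square$$

## V. Proofs of Theorem 2 and Corollary 1

We build a single Gaussian observation that has many valid explanations with widely separated targets.

**Lemma 6.** *Fix $j\in\{0,\dots,k\}$. For each $M>0$ there are jointly Gaussian centered scalars $X_1,\dots,X_N$ and $\{\theta_\iota\}$, and sets $S_\iota$ of size $h$, with $\iota$ in a finite index set, such that the following hold.*

*(a) For each $\iota$, we have $\theta_\iota\sim\mathcal N(0,M)$, and the variables $X_n-\theta_\iota$, $n\in S_\iota$, are i.i.d. standard normal and independent of $\theta_\iota$.*

*(b) If $\bar\theta$ is the average of the $\theta_\iota$, then the average over $\iota$ of $\mathbb E(\theta_\iota-\bar\theta)^2$ tends to $R_j$ as $M\to\infty$.*

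*Proof.* Partition $[N]$ into sets $C,D_+,D_-$ of sizes $N_0=N-2j$, $j$ and $j$. Let $(X_n)_{n\in C\cup D_+}$ have unit independent noise added to a common $\mathcal N(0,M)$ variable. For $n\in D_+$, the conditional mean of $X_n$ given $X_C$ is

$$\hat X=\frac{N_0M}{1+N_0M}\bar X_C .$$

Pair each $n\in D_+$ with some $n'\in D_-$, bijectively, and set $X_{n'}=2\hat X-X_n$. This reverses the sign of a centered Gaussian residual, so $X_{C\cup D_-}$ has the same law as $X_{C\cup D_+}$.

Put $k'=k-j$, and suppose first that $k'>0$. An index $\iota$ consists of a sign $\pm$ and a set $B\subset C$ of size $k'$. Let $S=S_\iota=(C\setminus B)\cup D_\pm$ and $\nu=M/(1+hM)$. The residual $\bar X_B-h\nu\bar X_S$ is independent of $X_S$ and has variance $\nu+1/k'$. Define

$$\theta_\iota=h\nu\bar X_S-\sqrt{\frac{\nu}{\nu+1/k'}}\,\big(\bar X_B-h\nu\bar X_S\big).\tag{11}$$

Given $X_S$, this variable has law $\mathcal N(h\nu\bar X_S,\nu)$. That is the posterior law of an $\mathcal N(0,M)$ target observed $h$ times in unit noise. Since $X_S$ also has the correct marginal law, (a) holds.

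For (b), put $b=\sqrt{k'/(N-j)}$ and $y=(1+b)/h$. As $M\to\infty$, the variable $\theta_\iota-\bar X_C$ differs by a term of vanishing variance from

$$(1+b)\bar X_S-b\bar X_B-\bar X_C.\tag{12}$$

The coefficients in (12) are supported on $C\cup D_\pm$ and sum to zero, so its variance is the sum of their squares. Using $hy^2+1/(N-j)=2y$, that sum is

$$hy^2+\frac1{N-j}+\frac1{N_0}-\frac{2(1-jy)}{N_0}=\frac{2y(N-j)-1}{N_0}=R_j .$$

Averaging (12) over $B$ gives $jy(\bar X_{D_\pm}-\bar X_C)$, read as zero if $j=0$. Averaging also over the sign gives $jy(\hat X-\bar X_C)$, whose variance tends to zero. This proves (b).

If $k'=0$, replace the second term of (11) by $\pm\sqrt\nu\,g$, where $g$ is an independent standard normal, and include both of these signs in the index set. The same computation holds with $b=0$. The term $1/(N-j)=1/h$ now comes from $g$. □

*Proof of Theorem 2.* Choose $j$ with $R_j=R_*$, and choose $M$ so that the average in Lemma 6(b) exceeds $R_*-\epsilon$. Write all variables of the lemma as linear combinations of independent standard normals. Replace each of these normals by an independent copy of the error process. This yields processes $\mathbf w_n^t$ and $\boldsymbol\theta_\iota^t$ on one probability space.

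In scenario $\iota$, the target is $\boldsymbol\theta_\iota^t$ and the attacked set is $[N]\setminus S_\iota$. By Lemma 6(a), the unattacked errors have the required law and are independent of the target. Regressing the attacked coordinates on $(\theta_\iota,X_{S_\iota})$ gives an attack of the form stated in Remark 5.

The observations are the same in all scenarios, and so is the estimate $\mathbf x^t$. Pointwise,

$$\operatorname{avg}_\iota\|\mathbf x^t-\boldsymbol\theta_\iota^t\|^2\ge\operatorname{avg}_\iota\|\boldsymbol\theta_\iota^t-\bar{\boldsymbol\theta}^t\|^2 .$$

The right side has mean greater than $\sigma^2(R_*-\epsilon)$, which proves (a). Its time average converges a.s. to that mean, by Assumption 2 applied to pairs of the independent copies. There are finitely many scenarios, so (b) follows.

It remains to compare $R_*$ with $R$. Put $\gamma=1-2\alpha$ and $z=\sqrt{(k-j)/(N-j)}\le\sqrt\alpha$. Then

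$$R_j=\frac{(1+z)^2}{N(\gamma+z^2)}=\Big(\frac1N+\frac1{N-2k}\Big)\Big(1-\frac{(\gamma-z)^2}{(1+\gamma)(\gamma+z^2)}\Big).$$

This is increasing in $z$ for $z\le\gamma$. If $\alpha\le1/4$, then $\sqrt\alpha\le\gamma$, so $R_*=R_0=R$.

If $\alpha>1/4$, the display gives $R_j\le R$, with equality when $j$ equals

$$j_*=N-\frac{N^2}{4k}\in(0,k).$$

This number is an integer when $4k\mid N^2$. In general, take $j=\lceil j_*\rceil$. The map $x\mapsto x/(h+x)$ is $1/h$-Lipschitz on $[0,\infty)$, so $0\le\gamma^2-z^2\le1/h$. The relative gap is at most $(\gamma-z)^2/\gamma$. This is bounded both by $\gamma-z\le h^{-1/2}$ and by $h^{-2}\gamma^{-3}$, which proves (6). □

*Proof of Corollary 1.* The lower bound is Theorem 2(a) with $T=1$ and $\sigma^2=d$.

For the upper bound, let $\boldsymbol\xi_n$ be the errors of the $N$ original samples, and put $\eta=C_0\sqrt{d\log d}$ with a large absolute constant $C_0$. By Bernstein's inequality, with probability at least $1-d^{-10}$,

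$$|\langle\boldsymbol\xi_n,\boldsymbol\xi_m\rangle-d\,\mathbb 1_{\{n=m\}}|\le\eta/2\quad\text{for all }n,m.$$

Join two observations if their squared distance differs from $2d$ by more than $2\eta$, and apply Steps 2 and 3. On the event above, the unreplaced samples form an independent set. Lemma 5 then bounds the squared error by $R(d+N\eta)=(1+o(1))Rd$.

Finally, project the estimate onto the ball of radius $\sqrt{2Nd}$ around the coordinate-wise median. The squared error of that median is at most $\sum_n\|\boldsymbol\xi_n\|^2$. On the good event the ball therefore contains $\boldsymbol\mu$, and projection does not increase the error. Off that event, the squared error is at most $4Nd+2\sum_n\|\boldsymbol\xi_n\|^2$. By the Cauchy–Schwarz inequality, this adds $O(Nd^{-4})=o(Rd)$ to the risk. □

## VI. Numerical examples

The table evaluates (1) and (5) in units of $\sigma^2$, next to the two guesses from the introduction. The last column is the maximizer in (5), that is, the number of attacked agents that openly contradict unattacked ones in our attack.

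| $N$ | $k$ | $1/(N-k)$ | $1/(N-2k)$ | lower bound $R_*$ | upper bound $R$ | $j$ |
|---|---|---|---|---|---|---|
| 100 | 1 | 0.01010 | 0.01020 | 0.01222 | 0.01222 | 0 |
| 16 | 4 | 0.0833 | 0.1250 | 0.1875 | 0.1875 | 0 |
| 12 | 4 | 0.1250 | 0.2500 | 0.3333 | 0.3333 | 3 |
| 15 | 5 | 0.1000 | 0.2000 | 0.2662 | 0.2667 | 4 |
| 100 | 40 | 0.01667 | 0.05000 | 0.05993 | 0.06000 | 37 |

The fourth row has the network size and attack size of the experiment in [1]. With Gaussian errors and large injected values, the median there is the eighth smallest of ten unattacked values, and its mean squared error is about $0.61\sigma^2$.

The difference grows with the network. At fixed $\alpha$, the error of the median under this attack tends to $\sigma^2[\Phi^{-1}(1/(2-2\alpha))]^2>0$, where $\Phi$ is the standard normal distribution function. The error of (4) decreases as $1/N$.

## VII. Conclusion

We have bounded from both sides the accuracy with which a network can follow a moving minimizer under an omniscient data injection attack on a fixed minority. The upper bound holds for uncorrelated local errors of equal mean square, and is attained by an explicit weighting of the conflict graph. For Gaussian errors it is exactly optimal up to one quarter of the agents, and optimal up to rounding beyond that point.

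We have not determined the exact finite-$N$ value when $k>N/4$ and $4k\nmid N^2$. It also remains open whether the same constant can be reached without relaying all iterates, and what replaces it when the unattacked agents have unequal accuracies.
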